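\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\ep}{\mathsf{E}}

\title{A short proof of the asymptotic normality of\\ generalized correlation coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zhu and Chen that
$\sum a_{ij}b_{\pi(i)\pi(j)}$ is asymptotically normal for centered symmetric arrays satisfying
Daniels' growth condition. The proof uses one algebraic identity and one transposition, and it
quotes no central limit theorem.
\end{abstract}

\section{Introduction}

Many tests of association attach two scores, $a_{ij}$ and $b_{ij}$, to each pair among $N$
subjects and compare them through the generalized correlation coefficient $\sum a_{ij}b_{ij}$.
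Kendall's and Spearman's coefficients use antisymmetric scores. In the following examples the
scores are symmetric.
\begin{enumerate}
\item The clustering test of \cite{mantel}: $a_{ij}$ and $b_{ij}$ measure how close two events
are in space and in time.
\item The two-sample test of \cite{fr79}: $a_{ij}$ indicates the edges of a minimum spanning
tree, and $b_{ij}$ indicates the pairs drawn from different samples.
\item The kernel test of \cite{gretton}: $a_{ij}$ is a kernel value, and $b_{ij}$ is a weight
determined by the two sample labels.
\end{enumerate}
Calibrating such a test by permutation calls for the distribution of
\begin{align*}
\Gamma=\sum_{i,j}a_{ij}b_{\pi(i)\pi(j)},
\end{align*}
where $\pi$ is a uniform random permutation of $[N]=\{1,\dots,N\}$. Throughout, the arrays are
real, are not identically zero, and may depend on $N$. Summation indices run independently over
$[N]$, so diagonal terms are included.

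The antisymmetric case was treated by \cite{daniels}, using the method of moments.

\begin{theorem}[\citealp{daniels}]\label{th:daniels}
If $a_{ij}=-a_{ji}$, $b_{ij}=-b_{ji}$ and
\begin{align}\label{eq:cond}
\sum_{i,j,k}a_{ij}a_{ik}\asymp N^3(\max|a_{ij}|)^2,\qquad
\sum_{i,j,k}b_{ij}b_{ik}\asymp N^3(\max|b_{ij}|)^2,
\end{align}
then $\Gamma\big/\bigl(2\sqrt{(\sum a_{ij}a_{ik})(\sum b_{ij}b_{ik})/N^3}\bigr)\to_d\mathcal N(0,1)$
as $N\to\infty$.
\end{theorem}

\cite{zhuchen} reached the same conclusion for symmetric arrays whose entries sum to zero. Like
Daniels, they expand every moment of $\Gamma$, sort the terms by which subscripts coincide, and
count the patterns of leading order.

A shorter route is by projection; see \cite{be}, and \cite{pham} for sufficient conditions of the
same kind. One writes $\Gamma$ as a single-indexed sum plus a degenerate remainder, and then has
two tasks. The first is to show that the remainder is negligible, by a second-moment calculation
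that relies on cancellation among its terms. The second is to prove or quote a combinatorial
central limit theorem, of which the following case suffices.

\begin{theorem}[\citealp{ww}]\label{th:ww}
If $\sum x_i=\sum y_i=0$, $\sum x_i^2\asymp N\max x_i^2$ and $\sum y_i^2\asymp N\max y_i^2$, then
$\sum x_iy_{\pi(i)}\big/\sqrt{(\sum x_i^2)(\sum y_i^2)/N}\to_d\mathcal N(0,1)$ as $N\to\infty$.
\end{theorem}

Theorem \ref{th:ww} is the special case $a_{ij}=x_i+x_j$, $b_{ij}=y_i+y_j$ of the theorem of Zhu
and Chen, so a self-contained proof of the latter has to establish it too.

Stein's method gives finer results at greater length. \cite{zhao} and \cite{bc} proved
Berry--Esseen bounds. \cite{rr} embedded the statistic in a vector together with its
single-indexed projections and used a multivariate exchangeable pair. The work closest to this note
is \cite{lsx}, on moderate deviations. They first separate the single-indexed and degenerate parts,
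then build from them a function that changes sign under a transposition (their equation (4.6)),
and estimate the resulting variance term in eight pieces.

In this note, we show that the usual transposition argument for Theorem \ref{th:ww} can be run on
$\Gamma$ itself. The one-line identity \eqref{eq:identity} expresses $\Gamma$ exactly as a sum of
terms, each of which nearly changes sign under one transposition. The variance term is then a
single bounded average, and a crude law of large numbers handles it. There is no remainder to
estimate, no enumeration of subscript patterns, and no need to compute even the mean or variance of
$\Gamma$. The general devices are not new: the use of sign-changing functions of an exchangeable
pair is due to \cite{stein} (see also \citealp{chatterjee,cr}), and the differential equation for
the characteristic function goes back to \cite{tikhomirov}. What we add is the identity and the
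short argument it permits. The only limit theorem quoted in the proof is L\'evy's continuity
theorem.

\section{Main theorem}

\begin{theorem}[\citealp{zhuchen}]\label{main}
If $a_{ij}=a_{ji}$, $b_{ij}=b_{ji}$, $\sum a_{ij}=\sum b_{ij}=0$ and \eqref{eq:cond} holds, then
\begin{align*}
W:=\frac{\Gamma}{2\sqrt{(\sum a_{ij}a_{ik})(\sum b_{ij}b_{ik})/N^3}}\to_d\mathcal N(0,1)
\quad\text{as }N\to\infty.
\end{align*}
\end{theorem}

The diagonal entries need not vanish, and the ratios of the two sides in \eqref{eq:cond} need not
converge.

\begin{proof}
Rescale the arrays so that $\max|a_{ij}|=\max|b_{ij}|=1$; this does not change $W$. Put
\begin{align*}
u_i=\frac1N\sum_k a_{ik},\qquad v_i=\frac1N\sum_k b_{ik},\qquad
s=\frac2N\Bigl(\sum_i u_i^2\Bigr)^{1/2}\Bigl(\sum_i v_i^2\Bigr)^{1/2}.
\end{align*}
Then $W=\Gamma/(sN^{3/2})$, and the hypotheses give $\sum u_i=\sum v_i=0$ and $s\asymp1$. Write
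$B_{ij}=b_{\pi(i)\pi(j)}$ and define
\begin{align*}
G_{ij}=\frac1N\sum_k(a_{ik}+u_i)(B_{ik}-B_{jk}),\qquad
D_{ij}=\frac1N\sum_l(a_{il}-a_{jl})(B_{il}-B_{jl}).
\end{align*}
Both are at most $4$ in absolute value. Summing over $j$ first and using the symmetry of the
arrays, we find
\begin{align}\label{eq:identity}
\sum_{i,j}G_{ij}=\sum_{i,k}(a_{ik}+u_i)(B_{ik}-v_{\pi(k)})
=\Gamma-N\sum_k u_kv_{\pi(k)}+N\sum_i u_iv_{\pi(i)}=\Gamma.
\end{align}

We first apply a transposition to each term of this sum. Fix $i\ne j$, and let a tilde indicate
that the values $\pi(i)$ and $\pi(j)$ have been interchanged. Uniformly in $i$, $j$ and $\pi$,
\begin{align}\label{eq:swap}
\widetilde G_{ij}=-G_{ij}+O(N^{-1}),\qquad \widetilde\Gamma=\Gamma-2ND_{ij}+O(1).
\end{align}
The first relation holds because $B_{ik}-B_{jk}$ changes sign for every $k\notin\{i,j\}$. For the
second, only rows and columns $i$ and $j$ of $B$ are affected. For each $l\notin\{i,j\}$, the
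positions $(i,l)$ and $(j,l)$ together contribute $(a_{il}-a_{jl})(B_{il}-B_{jl})$ to
$\Gamma-\widetilde\Gamma$, and so do the positions $(l,i)$ and $(l,j)$. The four positions in
$\{i,j\}^2$ and the two terms of $ND_{ij}$ with $l\in\{i,j\}$ are $O(1)$. Both relations also hold
for $i=j$, since $G_{ii}=D_{ii}=0$.

Let $f:\mathbb R\to\mathbb C$ be differentiable, with $|f|$, $|f'|$ and the Lipschitz constant of
$f'$ at most $M$. The error bounds below depend on $f$ only through $M$. By \eqref{eq:swap} and
Taylor's formula,
\begin{align*}
f(\widetilde W)=f(W)-\frac{2D_{ij}}{s\sqrt N}f'(W)+O(N^{-1}).
\end{align*}
The interchange preserves the distribution of $\pi$, so
\begin{align*}
\ep[G_{ij}f(W)]=\ep[\widetilde G_{ij}f(\widetilde W)]
=-\ep[G_{ij}f(W)]+\frac{2}{s\sqrt N}\,\ep[G_{ij}D_{ij}f'(W)]+O(N^{-1}).
\end{align*}
Solve for $\ep[G_{ij}f(W)]$, sum over the $N^2$ pairs $(i,j)$, and divide by $sN^{3/2}$. By
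\eqref{eq:identity}, the result is
\begin{align}\label{eq:T}
\ep[Wf(W)]=s^{-2}\,\ep[Tf'(W)]+O(N^{-1/2}),\qquad\text{where }
T=\frac1{N^2}\sum_{i,j}G_{ij}D_{ij}.
\end{align}

We next show that $T$ is close to $s^2$. Fix $r$, and let $\alpha,\beta$ be functions on $[N]^r$,
bounded uniformly in $N$, with averages $\bar\alpha,\bar\beta$. With $\pi$ acting on each
coordinate,
\begin{align}\label{eq:average}
\ep\Bigl[\frac1{N^r}\sum_{x\in[N]^r}\alpha(x)\beta(\pi x)\Bigr]=\bar\alpha\bar\beta+O(N^{-1}).
\end{align}
Indeed, all but a fraction $O(N^{-1})$ of the tuples $x$ have distinct coordinates. For each such
$x$, the tuple $\pi x$ is uniform on the tuples with distinct coordinates, and hence
$\ep\beta(\pi x)=\bar\beta+O(N^{-1})$.

By definition, $T$ is the bracketed expression in \eqref{eq:average} for $r=4$ and
\begin{align*}
\alpha(i,j,k,l)=(a_{ik}+u_i)(a_{il}-a_{jl}),\qquad
\beta(i,j,k,l)=(b_{ik}-b_{jk})(b_{il}-b_{jl}).
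\end{align*}
Averaging over $k$ and $l$ first gives
\begin{align*}
\bar\alpha=\frac1{N^2}\sum_{i,j}2u_i(u_i-u_j)=\frac2N\sum_iu_i^2,\qquad
\bar\beta=\frac1{N^2}\sum_{i,j}(v_i-v_j)^2=\frac2N\sum_iv_i^2,
\end{align*}
so $\ep T=s^2+O(N^{-1})$. The square $T^2$ has the same form, with $r=8$ and the functions
$\alpha(x)\alpha(y)$ and $\beta(x)\beta(y)$, so $\ep T^2=s^4+O(N^{-1})$. Therefore
$\ep(T-s^2)^2=O(N^{-1})$ and $\ep|T-s^2|=O(N^{-1/2})$, which turns \eqref{eq:T} into
\begin{align}\label{eq:stein}
\ep[Wf(W)]=\ep f'(W)+O(N^{-1/2}).
\end{align}

Finally, take $f(w)=e^{\iota tw}$ with $\iota=\sqrt{-1}$, and let $\varphi(t)=\ep e^{\iota tW}$.
Then \eqref{eq:stein} gives $\varphi'(t)=-t\varphi(t)+O(N^{-1/2})$, so
$\bigl(e^{t^2/2}\varphi(t)\bigr)'=O(N^{-1/2})$ uniformly on bounded intervals. Since
$\varphi(0)=1$, we get $\varphi(t)\to e^{-t^2/2}$ for every $t$, and L\'evy's continuity theorem
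completes the proof.
\end{proof}

The same argument proves Theorem \ref{th:daniels}. Antisymmetric arrays sum to zero automatically,
and symmetry was used only in \eqref{eq:identity} and \eqref{eq:swap}. In \eqref{eq:identity}, the
column averages of both arrays change sign, so the term $-N\sum_k u_kv_{\pi(k)}$ is unchanged. In
\eqref{eq:swap}, we needed only that $a_{kl}(B_{kl}-\widetilde B_{kl})$ is symmetric in $k$ and
$l$, which remains true.

One further citation gives a rate in both theorems. Let $Z\sim\mathcal N(0,1)$. For every
$1$-Lipschitz function $h$, the equation $f'(w)-wf(w)=h(w)-\ep h(Z)$ has a solution for which
$|f|$, $|f'|$ and the Lipschitz constant of $f'$ are at most $2$ \citep[Lemma 2.4]{cgs}. Thus
\eqref{eq:stein} shows that the Wasserstein distance between $W$ and $Z$ is $O(N^{-1/2})$.

\end{document}
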